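# Deep Additive Tree-Structured Parameter Spaces in Bayesian Optimization: A Fourth-Root Law and a Linear–Quadratic Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Add-Tree covariance function of Ma and Blaschko lets Bayesian optimization (BO) share observations between the branches of a conditional parameter space. We determine how many evaluations this prior requires on a perfect tree of depth $h$, whose dimension is exponential in $h$. To reach a small fixed relative error, the best possible algorithm needs $\Theta(h)$ evaluations if the constant function lies outside the reproducing kernel Hilbert space of the vertex kernel, and $\Theta(h^2)$ if it lies inside. Squared exponential kernels fall in the first case and all Matérn kernels in the second. Between the two budgets, the optimal value stays on a plateau whose height we compute. The lower bound follows from a general theorem: on any ultrametric Gaussian field of unit variance, $n$ adaptive noise-free evaluations find an expected value of at most $O(n^{1/4})$, and this order is attained. The theorem also shows that the quadratic cost of the leaf-only algorithm of Addario-Berry and Maillard for the continuous random energy model cannot be reduced.

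## 1 Introduction

When a machine learning pipeline is tuned, early categorical choices decide which later parameters exist. The search space is then a tree, and an evaluation of the objective follows one path from the root to a leaf. Ma and Blaschko [1] model such an objective as

$$f(\boldsymbol x)=\sum_{v\text{ on the path of }\boldsymbol x} f_v(x_v),$$

with an independent Gaussian process (GP) $f_v$ at every vertex. The covariance of $f$ is their *Add-Tree* covariance function.

Their case for this model rests on the gap between two dimensions. On a perfect binary tree, the space has dimension exponential in the depth $h$, but only order $h$ variables are active at a time. In the worst case this gap does not help, since a large value can be hidden at any leaf. The question is how much it helps when $f$ is drawn from the Add-Tree prior.

We answer this question for every vertex kernel with continuous sample paths. Let $V_h(n)$ be the largest expected value that an algorithm can reach with $n$ evaluations. We prove that

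$$\frac{V_h(n)}{h}\longrightarrow\begin{cases}0,& n\ll h,\\ \Phi^\circ,& h\ll n\ll h^2,\\ \Phi,& n\gg h^2,\end{cases}\tag{1}$$

where both constants are explicit and $\Phi h$ is the global maximum to first order. Moreover, $\Phi^\circ<\Phi$ exactly when the reproducing kernel Hilbert space (RKHS) of the vertex kernel contains the constants. The two kernel families analyzed in [1] fall on opposite sides of this criterion.

The reason is that each $f_v$ splits into a part that can be learned by varying $x_v$ and an independent constant offset. An offset is only seen together with the offsets below it, whose total variance is of order $h$. Averaging them out takes order $h$ evaluations, and there are $h$ decisions to make.

The main work is to show that no adaptive algorithm avoids this cost. Every evaluation passes through all $h$ levels and might serve them all at once, and counting information yields only a linear lower bound. We prove instead that $n$ evaluations extract at most $O(\sqrt h\,n^{1/4})$ from the offsets.

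Section 2 sets up the problem and Section 3 isolates the offsets. Section 4 gives the algorithm and the main theorems, and Section 5 concludes. The proofs are in Appendix A.

### 1.1 Related Work

#### 1.1.1 Bayesian Optimization

GP models for conditional spaces were proposed in [1], [2], and additive models in [3]. The regret analysis of [1] uses the maximum information gain [4], as does the GP tree search of [5]. For the Add-Tree prior this quantity grows at least linearly until $n$ reaches the number of leaves, so it does not describe budgets polynomial in $h$. Lower bounds under a GP prior are known for specially constructed Hölder kernels [6] and in one dimension [7]. They concern a fixed dimension and a growing budget.

#### 1.1.2 Search in Random Trees

Finding a heavy path in a randomly weighted tree is a classical problem [8]. Pemantle [9] bounded its query cost, and Legrand and Maillard [10] analyzed beam search. In these works the algorithm may read values at internal vertices, which BO cannot do.

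The closest work is that of Addario-Berry and Maillard [11] on the continuous random energy model (CREM). They find a threshold below which $O(h)$ vertex queries suffice and above which exponentially many are needed. In their Section 4 they restrict queries to leaves and sketch an $O(h^2)$ algorithm below the threshold. To our knowledge, no superlinear lower bound was known in that range. Our algorithm borrows their greedy search over blocks of levels and their averaging over leaves.

#### 1.1.3 Proof Techniques

Tilting the weights along one path is standard for branching processes [12]. It leads us to a Shtarkov-type sum [13], which we bound by chaining, in the spirit of [14], over sequential covers [15]. We also use the cutset inequality of Nash-Williams [16]. General bounds on sequential covers lose a factor $\log n$. Our main new ingredient is a cover for tree overlaps with no such loss (Lemma 15).

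## 2 Problem Formulation

Let $\mathcal T$ be the perfect $b$-ary tree of depth $h$, with $b\ge2$ and leaf set $P$. Write $l_p$ for the $h$ non-root vertices on the path to $p\in P$. Each non-root vertex carries a variable in $\mathcal X_0=[0,1]^{\tilde d}$. A *configuration* $\boldsymbol x$ is a leaf $p$ together with values $(x_v)_{v\in l_p}$.

Let $k\not\equiv0$ be a covariance function on $\mathcal X_0$ whose centered GP has continuous sample paths. Denote its RKHS by $\mathcal H$, and put $\bar k=\max_xk(x,x)$.

**Definition 1 (Add-Tree prior [1]).** The objective is $f(\boldsymbol x)=\sum_{v\in l_p}f_v(x_v)$, where the $f_v\sim\mathrm{GP}(0,k)$ are independent.

An algorithm evaluates $n$ configurations, adaptively and possibly at random. It observes each value with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma=0$ is allowed. It then recommends any configuration $\hat{\boldsymbol x}$. Its computation is unrestricted.

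**Definition 2 (Optimal value and sample complexity).** Let $V_h(n)=\sup\mathbb Ef(\hat{\boldsymbol x})$, the supremum being over all algorithms, and let $M_h(k)=\mathbb E\max f$. For $0<\varepsilon<1$, let $n_\varepsilon(h)$ be the least $n$ with $V_h(n)\ge(1-\varepsilon)M_h(k)$.

Asymptotic notation refers to $h\to\infty$ with $b,k,\sigma,\varepsilon$ fixed.

**Definition 3 (Growth rate).** Let $W=\max_xf_v(x)$ and $\Lambda(\theta)=\log\mathbb Ee^{\theta W}$. The *growth rate* of $k$ is

$$\Phi(k)=\inf_{\theta>0}\frac{\log b+\Lambda(\theta)}{\theta}.\tag{2}$$

Gaussian concentration makes $\Lambda$ finite on $\mathbb R$, and $\Lambda(\theta)\ge\bar k\theta^2/2$ for $\theta>0$. Hence the infimum is positive and is attained at some $\theta_*$ with $\theta_*\Lambda'(\theta_*)-\Lambda(\theta_*)=\log b$. The maximum of $f$ is the maximum of a branching random walk with steps distributed as $W$, so the following result applies.

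**Theorem 4 (Special case of [17]).** *Consider a $b$-ary branching random walk with i.i.d. non-constant steps whose log moment generating function $\Lambda$ is finite on $\mathbb R$. If $\theta_*>0$ solves $\theta\Lambda'(\theta)-\Lambda(\theta)=\log b$, then the expected maximum at depth $h$ is $\Lambda'(\theta_*)h-\frac{3}{2\theta_*}\log h+O(1)$.*

Bounding a maximum of exponentials by their sum and using Jensen's inequality gives a matching upper bound, so

$$\Phi(k)h-O(\log h)\le M_h(k)\le\Phi(k)h.\tag{3}$$

For the zero kernel, (3) holds with $\Phi(0)=0$.

## 3 The Offsets of an Add-Tree Covariance Function

Two configurations that differ only at $v$ reveal a difference $f_v(x)-f_v(x')$. This section identifies the part of $f_v$ that such differences miss.

**Definition 5 (Offset variance).** Set $s^2=\|1\|_{\mathcal H}^{-2}$ if the constant function $1$ belongs to $\mathcal H$, and $s^2=0$ otherwise.

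**Proposition 6.** *We can write $f_v=g_v+\xi_v$, where $g_v\sim\mathrm{GP}(0,k-s^2)$ and the constant $\xi_v\sim\mathcal N(0,s^2)$ are independent. Each $g_v(x)$ is an $L^2$ limit of finite linear combinations of differences $f_v(x')-f_v(x'')$.*

The constants in (1) are

$$\Phi=\Phi(k),\qquad\Phi^\circ=\Phi(k-s^2).$$

**Remark 7.** A squared exponential RKHS on $\mathcal X_0$ contains no nonzero constant [18, Cor. 4.44], so $s=0$. A Matérn RKHS is a Sobolev space [19, Ch. 10], so $s>0$.

The offset can carry most of the variance. For $k(x,x')=e^{-|x-x'|/\rho}$ on $[0,1]$, the measure $\mu=\frac12(\delta_0+\delta_1)+\frac{dx}{2\rho}$ satisfies $\int k(\cdot,x')\mu(dx')\equiv1$. Hence $s^2=1/\mu([0,1])=2\rho/(2\rho+1)$.

Summing along the path gives $f(\boldsymbol x)=g(\boldsymbol x)+\Xi_p$, where $\Xi_p=\sum_{v\in l_p}\xi_v$. The field $\Xi$ has covariance $s^2|l_p\cap l_q|$, which belongs to the following class.

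**Definition 8 (Hierarchical covariance function).** Let $P$ be any finite set. A symmetric function $K:P\times P\to[0,\infty)$ is *hierarchical* if

$$K(p,q)\ge\min\{K(p,p'),K(p',q)\}\quad\text{for all }p,p',q\in P.$$

It is *ultrametric* if, in addition, its diagonal is constant. The nonempty sets $[p]_c=\{q:K(p,q)\ge c\}$ are its *$c$-cells*.

Two $c$-cells are equal or disjoint. For any $q_1,\dots,q_n\in P$ and $\boldsymbol u\in\mathbb R^n$,

$$\sum_{t,t'}u_tu_{t'}K(q_t,q_{t'})=\int_0^\infty\sum_{c\text{-cells }B}\Big(\sum_{t:\,q_t\in B}u_t\Big)^2dc,\tag{4}$$

so $K$ is positive semi-definite. Any nonnegative nondecreasing function of $K$ is again hierarchical.

## 4 BO for Deep Tree-Structured Functions

We first describe two kinds of measurement and an algorithm built from them. We then show that its budgets have optimal order.

### 4.1 Inference with Contrasts and Rollouts

Suppose a configuration has been fixed down to a vertex $u$. A *segment* is a downward path of $\ell$ vertices starting at a child of $u$, together with values for their variables. Its *value* is the sum of its terms $f_v(x_v)$. Fix a default point $x_0\in\mathcal X_0$.

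A *contrast* is the difference of two evaluations that differ in one variable only. By Proposition 6, a number of contrasts independent of $h$ estimates $g_v$ on a finite grid to any desired accuracy.

A *rollout of size $r$* estimates the full value of a segment. Let $w'$ be the second child of the last vertex of the segment. Send $r$ evaluations through the segment and into $w'$, and split them as evenly as possible among the children of every later vertex. Set all variables from $w'$ onward to $x_0$, and average the results.

The average is the value of the fixed prefix, plus the value of the segment, plus a centered Gaussian error. A vertex $j$ levels below $w'$ carries a share of at most $b^{-j}+1/r$ of the evaluations. The error variance is therefore

$$\tau^2\le\bar k\,(2+h/r)+\sigma^2.\tag{5}$$

### 4.2 Stagewise Optimization

> **Algorithm 1: Stagewise search**
>
> **Input:** a length $\ell$, a number of stages $T\le h/(\ell+1)$, and a selection rule.
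>
> 1. Set $u$ to the root.
> 2. Repeat $T$ times:
>    - Select a segment below $u$ and append it to the configuration.
>    - Set $u$ to the *first* child of its last vertex, and append $u$ with $x_u=x_0$.
> 3. Extend the configuration to a leaf in a fixed way and recommend it.

Every evaluation in a stage leaves its segment through the *second* child, so the next stage works in a subtree that has never been evaluated. We use three selection rules.

- **Contrast rule.** Estimate every $g_v$ in the next $\ell$ levels on a grid. Among the segments through a prescribed child of $u$, select the one with the largest estimated sum.
- **Rollout rule.** Run a rollout for every segment whose variables lie on a grid. Select the one with the largest average.
- **Duel rule.** Apply the contrast rule to two different children of $u$. Run a rollout for both resulting segments and select the one with the larger average.

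**Proposition 9.** *Algorithm 1 gives the following bounds.*

1. *For every $\zeta<\Phi^\circ$ there is an integer $C$ with $V_h(Ch)\ge\zeta h$ for all large $h$.*
2. *For every $\zeta<\Phi$ there is an integer $C$ with $V_h(Ch^2)\ge\zeta h$ for all large $h$.*
3. *If $s>0$, there are $c,\alpha_0>0$ such that $V_h(\lfloor\alpha h^2\rfloor)\ge(\Phi^\circ+c\alpha^{1/4})h$ for each $\alpha\in(0,\alpha_0]$ and all large $h$.*
4. *If $k\equiv s^2$ and $\sigma=0$, then $V_h(n)\ge\frac1{16}s\sqrt h\,n^{1/4}$ for $2\le n\le h^2$.*

### 4.3 Theoretical Results

The lower bound has four steps. First, we convert the search for a high leaf into the search for a planted path. Second, we use the lower levels of the tree as noise that hides the upper levels. Third, we bound the chance of recovering the planted path. Finally, we sum over distances from the leaves.

#### 4.3.1 Limits of Adaptive Search

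In the next two theorems, an algorithm adaptively reads a Gaussian field exactly at $n\ge1$ points of a finite set $P$, and returns any $\hat p\in P$. It may use arbitrary randomness independent of the field. In the first theorem, $Y$ represents the upper part of an arbitrary tree and $Z$ the part below it.

**Theorem 10.** *Let $Y,Z$ be independent centered Gaussian fields on $P$ with hierarchical covariances $K_Y,K_Z$, and let $0<R\le S$. Assume that*

- *$K_Y(p,p)\le S$ and $K_Z(p,p)\ge R$ for all $p$;*
- *$K_Z$ is nonsingular;*
- *$K_Y(\cdot,q)=K_Y(\cdot,q')$ whenever $K_Z(q,q')>0$.*

*Then every algorithm that reads $Y+Z$ at $n$ points satisfies, for all $\theta>0$,*

$$\mathbb Ee^{\theta Y_{\hat p}}\le\exp\big(62\,\theta^2S+70\sqrt{nS/R}\big).$$

**Theorem 11 (Fourth-root law).** *Let $\Xi$ be a centered Gaussian field with an ultrametric covariance and variance $S$. Every algorithm that reads $\Xi$ at $n$ points satisfies, for all $\theta>0$,*

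$$\mathbb Ee^{\theta\Xi_{\hat p}}\le\exp\big(362\,\theta^2S+70\sqrt n\big),\qquad\text{and hence}\qquad\mathbb E\,\Xi_{\hat p}\le320\sqrt S\,n^{1/4}.$$

The constants do not depend on the depth, the branching, or the allocation of variance to levels. By Proposition 9(4), the order $\sqrt S\,n^{1/4}$ is attained. For general Gaussian fields the best bound has order $\sqrt{Sn}$, as a random linear function on a sphere shows.

The CREM of depth $h$ is the field on $\{0,1\}^h$ with covariance $hA(|l_p\cap l_q|/h)$, where $A$ is a distribution function on $[0,1]$. This covariance is ultrametric with $S=h$. Markov's inequality with $\theta=x/724$ gives the next statement.

**Corollary 12.** *For every $A$ and every $x>0$, an algorithm that makes $n$ leaf queries to the CREM finds a value of at least $xh$ with probability at most $\exp(70\sqrt n-x^2h/1448)$.*

Constant success probability thus requires $\Omega(h^2)$ leaf queries at every positive level $x$. This matches the algorithm sketched in [11, Sec. 4] at every positive level below the threshold.

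#### 4.3.2 Bounds on the Sample Complexity

**Theorem 13 (Linear–quadratic dichotomy).** *Under the Add-Tree prior, the following hold for every $\sigma\ge0$.*

1. *For all $h,n\ge1$,*
$$V_h(n)\le\min\Big\{\sqrt{\bar khn},\ \ \Phi^\circ h+320\,s\sqrt h\,n^{1/4},\ \ \Phi h\Big\}.$$
2. *The three limits in (1) hold.*
3. *The number $\varepsilon_*=1-\Phi^\circ/\Phi$ is positive if and only if $1\in\mathcal H$, and*
$$n_\varepsilon(h)=\begin{cases}\Theta(h),&\varepsilon_*<\varepsilon<1,\\ \Theta(h^2),&0<\varepsilon<\varepsilon_*.\end{cases}$$
4. *If $1\in\mathcal H$, there is $c>0$ such that, for each sufficiently small $\alpha>0$ and all large $h$,*
$$c\,\alpha^{1/4}\le\frac{V_h(\lfloor\alpha h^2\rfloor)}h-\Phi^\circ\le320\,s\,\alpha^{1/4}.$$

With a squared exponential kernel, every fixed relative accuracy costs $\Theta(h)$ evaluations, even with noise. With a Matérn kernel, every sufficiently high fixed accuracy costs $\Theta(h^2)$, even without noise.

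### 4.4 Practical Considerations

The lower bound holds for every acquisition function, but it can be avoided by changing the search space. One factor $h$ in the quadratic cost counts decisions. The other is the distance from a decision to the leaves, and shortening that distance lowers the cost in proportion.

**Proposition 14 (Early exits).** *Give every vertex of $\mathcal T$ one extra child, which is the top of a perfect $b$-ary tree with $L$ levels, where $1\le L=o(h)$. Put the Add-Tree prior on the enlarged tree. For $\Phi^\circ<\zeta<\Phi$, the least budget that reaches expected value $\zeta h$ is $\Theta(hL)$.*

Allowing a pipeline to stop after any stage therefore restores a linear budget for every kernel.

Our results concern the dependence on depth. The constants in Proposition 9(1)–(2) depend on the kernel and the accuracy and can be very large, particularly when a squared exponential sample must be recovered from noisy differences. Algorithm 1 establishes achievability and is not tuned for small trees.

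## 5 Conclusion

Under the Add-Tree prior, BO reaches any fixed fraction of the maximum with a budget that is logarithmic or squared logarithmic in the dimension of the space. Which of the two is needed at high accuracy depends only on whether the vertex RKHS contains the constants. The separation comes from the fourth-root law, which holds for every ultrametric Gaussian field. We have not determined the limit of $V_h(n)/h$ when $n$ is a fixed multiple of $h$ or of $h^2$, nor the sample complexity at $\varepsilon=\varepsilon_*$.

## References

[1] X. Ma and M. B. Blaschko, "Additive tree-structured conditional parameter spaces in Bayesian optimization: A novel covariance function and a fast implementation," *IEEE TPAMI*; arXiv:2010.03171, 2020.

[2] R. Jenatton, C. Archambeau, J. González, and M. Seeger, "Bayesian optimization with tree-structured dependencies," *ICML*, 2017.

[3] K. Kandasamy, J. Schneider, and B. Póczos, "High dimensional Bayesian optimisation and bandits via additive models," *ICML*, 2015.

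[4] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *ICML*, 2010.

[5] L. Dorard and J. Shawe-Taylor, "Gaussian process bandits for tree search: Theory and application to planning in discounted MDPs," preprint, 2010.

[6] S. Grünewälder, J.-Y. Audibert, M. Opper, and J. Shawe-Taylor, "Regret bounds for Gaussian process bandit problems," *AISTATS*, 2010.

[7] J. Scarlett, "Tight regret bounds for Bayesian optimization in one dimension," *ICML*, 2018.

[8] R. M. Karp and J. Pearl, "Searching for an optimal path in a tree with random costs," *Artificial Intelligence*, 1983.

[9] R. Pemantle, "Search cost for a nearly optimal path in a binary tree," *Ann. Appl. Probab.*, 2009.

[10] A. Legrand and P. Maillard, "Time-inhomogeneous N-particle branching Brownian motion and the continuous random energy model," arXiv:2402.04917, 2024.

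[11] L. Addario-Berry and P. Maillard, "The algorithmic hardness threshold for continuous random energy models," *Math. Stat. Learn.*; arXiv:1810.05129, 2018.

[12] R. Lyons, R. Pemantle, and Y. Peres, "Conceptual proofs of L log L criteria for mean behavior of branching processes," *Ann. Probab.*, 1995.

[13] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, 1987.

[14] N. Cesa-Bianchi and G. Lugosi, "Worst-case bounds for the logarithmic loss of predictors," *Machine Learning*, 2001.

[15] A. Rakhlin, K. Sridharan, and A. Tewari, "Sequential complexities and uniform martingale laws of large numbers," *Probab. Theory Relat. Fields*, 2015.

[16] C. St. J. A. Nash-Williams, "Random walk and electric currents in networks," *Proc. Cambridge Philos. Soc.*, 1959.

[17] L. Addario-Berry and B. Reed, "Minima in branching random walks," *Ann. Probab.*, 2009.

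[18] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.

[19] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

## Appendix A: Proofs of Theoretical Results

**Proof of Proposition 6.** Let $\mathcal L$ be the closed span in $L^2$ of the differences $f_v(x)-f_v(x')$. The component of $f_v(x)$ orthogonal to $\mathcal L$ does not depend on $x$. Call it $\xi_v$, and put $g_v=f_v-\xi_v$. Then $g_v(x)\in\mathcal L$, so $g_v$ and $\xi_v$ are orthogonal and hence independent.

The map $f_v(x)\mapsto k(x,\cdot)$ extends to an isometry onto $\mathcal H$. By the reproducing property, an element of $\mathcal H$ is orthogonal to the image of $\mathcal L$ exactly when it is constant. If $1\notin\mathcal H$, this forces $\xi_v=0$. Otherwise $\xi_v$ corresponds to the projection of $k(x,\cdot)$ on the constants, whose norm is $\langle k(x,\cdot),1\rangle_{\mathcal H}/\|1\|_{\mathcal H}=s$. ∎

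**Proof of Proposition 9.** At the start of a stage, the functions below $u$ are independent of all earlier observations. The value of the prefix is common to all evaluations in the stage and cancels from every comparison. Vertices appended outside the segments are unobserved when chosen, so they contribute zero in expectation. Thus $\mathbb Ef(\hat{\boldsymbol x})$ is the sum of the expected values of the selected segments. In parts 1–3 take $T=\lfloor h/(\ell+1)\rfloor$, and write $M^\circ_\ell=M_\ell(k-s^2)$.

*Part 1.* Let $\eta=b^{-\ell}/3$. By continuity and dominated convergence, some finite grid $G$ satisfies $\mathbb E[\max g_v-\max_Gg_v]\le\eta$. By Proposition 6, finitely many contrasts, each repeated finitely often, give estimates with $\mathbb E\max_G|\hat g_v-g_v|\le\eta$.

The segments through a prescribed child involve fewer than $b^\ell$ vertices. Their largest $g$-sum has expectation at least $M^\circ_{\ell-1}$. The contrast rule therefore selects a segment with expected $g$-sum at least $M^\circ_{\ell-1}-1$. It uses a number $Q_\ell$ of evaluations that does not depend on $h$.

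The selection is independent of the offsets, so they contribute zero. By (3), $(M^\circ_{\ell-1}-1)/(\ell+1)>\zeta$ for large $\ell$. The total cost is at most $Q_\ell h$.

*Part 2.* Fix $\zeta'\in(\zeta,\Phi)$. By (3) and continuity, there are $\ell_0$ and a finite grid $G$ such that the best grid segment of length $\ell_0$ has expected value at least $\zeta'\ell_0$. Concatenating best segments shows that the best grid segment of length $\ell$ has expected value at least $\zeta'\ell$, for every multiple $\ell$ of $\ell_0$.

Use the rollout rule with $r=h$. There are $N=(b|G|)^\ell$ segments, and (5) gives $\tau^2\le3\bar k+\sigma^2$. The selected segment falls short of the best by at most twice the largest absolute error. In expectation this is at most $2\tau\sqrt{2\log(2N)}=O(\sqrt\ell)$. For large $\ell$, each stage therefore earns at least $\zeta(\ell+1)+1$. The total cost is at most $Nh^2$.

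*Part 3.* Use the duel rule. The two segments have values $U_i+O_i$, where $U_i$ is the $g$-sum and $O_i\sim\mathcal N(0,s^2\ell)$ is the sum of the offsets. Their rollout errors are $E_i\sim\mathcal N(0,\tau^2)$. The variables $O_1,O_2,E_1,E_2$ and the pair $(U_1,U_2)$ are independent. With $\Delta=U_1+O_1-U_2-O_2$, the selected value is the average of the two values plus

$$\tfrac12\Delta\operatorname{sign}(\Delta+E_1-E_2).$$

Given $\Delta$, this term has a mean that is a nondecreasing function of $|\Delta|$. Shifting a centered Gaussian makes its absolute value stochastically larger. Hence the expectation is smallest when $U_1=U_2$, in which case it is a Gaussian integral. The expected gain over the average is thus at least

$$\frac{s^2\ell}{\sqrt{\pi(s^2\ell+\tau^2)}}.\tag{6}$$

Take $r=\lceil h/\ell\rceil$. Then $\tau^2\le3\bar k\ell+\sigma^2$, so (6) is at least $c_1\sqrt\ell$ for some $c_1>0$ depending only on $k$ and $\sigma$. By (3), for large $\ell$ each stage earns at least

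$$M^\circ_{\ell-1}-1+c_1\sqrt\ell\ \ge\ \Phi^\circ(\ell+1)+\tfrac12c_1\sqrt\ell.$$

Choose $\ell=\lceil2/\sqrt\alpha\rceil$, which is large when $\alpha$ is small. The gain per level over $\Phi^\circ$ is then at least a constant times $\alpha^{1/4}$. The cost is $2T(Q_\ell+r)\le\alpha h^2/2+2(Q_\ell+1)h$, which is at most $\lfloor\alpha h^2\rfloor$ for large $h$.

*Part 4.* Here $g=0$, so the duel rule needs no contrasts. Take $T=r=\max\{1,\lfloor\sqrt n/2\rfloor\}$ and $\ell=\lfloor h/T\rfloor-1$. Then $\sqrt n/4\le T\le h/2$ and $\ell\ge h/(3T)$, and the cost is $2T^2\le n$. By (5), $\tau^2\le5s^2\ell$. By (6), the expected value is at least

$$Ts\sqrt{\frac{\ell}{6\pi}}\ \ge\ s\sqrt{\frac{hT}{18\pi}}\ \ge\ \frac{s\sqrt h\,n^{1/4}}{16}.\qquad∎$$

Theorem 10 needs two lemmas. In both, $a$ is a hierarchical function on $P$ with values in $[0,1]$. A *predictor* maps each history $(q_1,\omega_1,\dots,q_t,\omega_t)$, with $q_i\in P$ and $\omega_i\in\mathbb R$, to a number $\mu_t$.

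**Lemma 15.** *For every $m=2^J$ with $J\ge0$, there is a family of at most $e^{5m}$ predictors with the following property. For every $p\in P$ and every sequence $(q_t,\omega_t)_{t\le n}$ with $\sum_t\omega_t^2\le1$, some member satisfies*

$$\sum_t\omega_t^2\big(a(p,q_t)-\mu_t\big)^2\le9/m^2.$$

**Proof.** Call $c\in\{1/m,\dots,(m-1)/m\}$ a *mark of order $i$* if it is an odd multiple of $2^{-i}$. There are $2^{i-1}$ marks of order $i$, for $1\le i\le J$. For such a mark put $c^-=c-2^{-i}$, which is either $0$ or a mark of lower order.

The *load* of a cell at time $t$ is the sum of $\omega_{t'}^2$ over the times $t'\le t$ with $q_{t'}$ in the cell. If $c$ has order $i$, a $c$-cell is *heavy* once its load exceeds $\delta_i=4^i/m^3$. For each $c$, at most one $c$-cell becomes heavy at any given time.

*The predictors.* A predictor is indexed by nonnegative integers $(j_c)$, one for each mark, such that

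$$\sum_{c\text{ of order }i}j_c\le1/\delta_i\quad\text{for every }i.\tag{7}$$

At time $t$ it sets $B_0=P$ and goes through the marks from smallest to largest. If $B_{c^-}$ is defined and contains more than $j_c$ heavy $c$-cells, then $B_c$ is the $(j_c+1)$-th of them to have become heavy. Otherwise $B_c$ is undefined. The prediction $\mu_t$ is the largest $c$, possibly $0$, for which $B_c$ is defined and contains $q_t$.

*Their number.* At most $(e(1+X/N))^N$ vectors of $N$ nonnegative integers have sum at most $X$. Applying this to each order, the logarithm of the number of predictors is at most

$$\sum_{i=1}^J2^{i-1}\big(1+\log(1+2\cdot8^{J-i})\big)\le m\sum_{j\ge0}2^{-j-1}(1+\log3+j\log8)\le5m.$$

*The choice of predictor.* Given $p$ and the whole sequence, let $j_c$ count the $c$-cells inside $[p]_{c^-}$ that become heavy before $[p]_c$ does. If $[p]_c$ is empty or never becomes heavy, count all those that ever become heavy.

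The counted cells consist of points $q$ with $a(p,q)\in[c^-,c)$. These intervals are disjoint for marks of the same order, and the total load is at most $1$. So (7) holds.

We claim that, at every time, $B_c$ is defined exactly when $[p]_c$ is heavy, and that it then equals $[p]_c$. Use induction on $c$.

- Suppose $[p]_c$ is heavy. Then either $c^-=0$, or $[p]_{c^-}$ is heavy because it has at least the same load and a smaller threshold. Hence $B_{c^-}=[p]_{c^-}$, and the choice of $j_c$ gives $B_c=[p]_c$.
- Suppose $[p]_c$ is not heavy. Then $B_{c^-}$ is undefined or equals $[p]_{c^-}$, which contains at most $j_c$ heavy $c$-cells. So $B_c$ is undefined.

*The error.* By the claim, $e_t=a(p,q_t)-\mu_t$ lies in $[0,1]$. Suppose $e_t>2^{-i}$ with $1\le i\le J$. Then some mark $c$ of order at most $i$ satisfies $\mu_t<c<a(p,q_t)$. Hence $q_t\in[p]_c$, and this cell is not heavy at time $t$.

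For a fixed mark of order $i'$, such times have total weight at most $\delta_{i'}$. Therefore

$$\sum_{t:\,e_t>2^{-i}}\omega_t^2\le\sum_{i'\le i}2^{i'-1}\delta_{i'}\le\frac{8^i}{m^3}.$$

Splitting the times according to the dyadic range of $e_t$ gives

$$\sum_t\omega_t^2e_t^2\le\frac1{m^2}+\sum_{i=1}^J4^{1-i}\frac{8^i}{m^3}\le\frac9{m^2}.\qquad∎$$

**Lemma 16.** *Let $q_t\in P$ and $\omega_t\in\mathbb R$ be measurable functions of $y_1,\dots,y_{t-1}$, with $\sum_{t\le n}\omega_t^2\le1$ for every $\boldsymbol y\in\mathbb R^n$. Let $\hat p$ be a measurable function of $\boldsymbol y$, and let $\beta\ge0$. Under $\mathbb P_p$, let*

$$y_t=\beta\omega_ta(p,q_t)+z_t,$$

*with independent standard Gaussian $z_t$. Then, for every power of two $m\ge1$,*

$$\sum_{p\in P}\mathbb P_p(\hat p=p)\le\exp\big(35m+61\beta^2/m^2\big).$$

**Proof.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. Call $D:\mathbb R^n\to\mathbb R^n$ *predictable* if its $t$-th coordinate depends only on $y_1,\dots,y_{t-1}$. Integrating the coordinates in reverse order shows that every predictable $D$ satisfies

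$$\int\varphi(\boldsymbol y-D(\boldsymbol y))\,d\boldsymbol y=1.\tag{8}$$

The sum to be bounded equals $\int\varphi(\boldsymbol y-F(\boldsymbol y))\,d\boldsymbol y$, where $F_t=\beta\omega_ta(\hat p,q_t)$. The map $F$ is not predictable, and we approximate it by maps that are.

For $j\ge0$, let $\mathcal D_j$ consist of the maps $(\beta\omega_t\mu_t)_{t\le n}$, where $\mu$ ranges over the predictors of Lemma 15 with parameter $2^jm$. These maps are predictable, and $|\mathcal D_j|\le e^{5\cdot2^jm}$.

Fix $\boldsymbol y$. For each $j$ choose $D^j\in\mathcal D_j$ with $\|F(\boldsymbol y)-D^j(\boldsymbol y)\|\le3\beta/(2^jm)$. Put $\boldsymbol u=\boldsymbol y-D^0(\boldsymbol y)$ and $\Delta_j=D^{j+1}(\boldsymbol y)-D^j(\boldsymbol y)$. Then $\|\Delta_j\|\le4.5\,\beta/(2^jm)$ and $F(\boldsymbol y)-D^0(\boldsymbol y)=\sum_j\Delta_j$. Expanding the square gives

$$\varphi(\boldsymbol y-F(\boldsymbol y))\le\varphi(\boldsymbol u)\exp\sum_j\langle\boldsymbol u,\Delta_j\rangle.$$

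Let $\pi_j=\frac23\,3^{-j}$, so that $\sum_j\pi_j=1$, and define

$$X_j=\frac{\langle\boldsymbol u,\Delta_j\rangle}{\pi_j}-\frac{\|\Delta_j\|^2}{2\pi_j^2}-15\cdot2^jm.$$

We have $\sum_j15\cdot2^jm\,\pi_j=30m$ and $\sum_j\|\Delta_j\|^2/(2\pi_j)\le61\beta^2/m^2$. Convexity of the exponential yields

$$\exp\sum_j\langle\boldsymbol u,\Delta_j\rangle\le e^{30m+61\beta^2/m^2}\sum_j\pi_je^{X_j}.$$

Moreover, $\varphi(\boldsymbol u)e^{X_j}=e^{-15\cdot2^jm}\varphi(\boldsymbol u-\Delta_j/\pi_j)$. Replacing the chosen maps by a sum over all possible choices, we obtain, for every $\boldsymbol y$,

$$\varphi(\boldsymbol y-F(\boldsymbol y))\le e^{30m+61\beta^2/m^2}\sum_j\pi_je^{-15\cdot2^jm}\sum_{D,D',D''}\varphi\Big(\boldsymbol y-D(\boldsymbol y)-\frac{D''(\boldsymbol y)-D'(\boldsymbol y)}{\pi_j}\Big).$$

The inner sum runs over $\mathcal D_0\times\mathcal D_j\times\mathcal D_{j+1}$ and has at most $e^{5m+15\cdot2^jm}$ terms. Each term integrates to $1$ by (8), which proves the lemma. ∎

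**Proof of Theorem 10.** We may assume that $n\le|P|$ and that the algorithm reads exactly $n$ distinct points.

*Planting a path.* Tilting the law of $Y$ by $e^{\theta Y_p}$ shifts its mean to $\theta K_Y(p,\cdot)$. Therefore

$$\mathbb Ee^{\theta Y_{\hat p}}\le e^{\theta^2S/2}\sum_p\mathbb P\big(\text{the algorithm returns }p\text{ on input }Y+Z+\theta K_Y(p,\cdot)\big).\tag{9}$$

On the right side, condition on $Y$ and on the algorithm's randomness. What remains is one deterministic algorithm, the same for every $p$, which observes

$$o_t=Z_{q_t}+\theta K_Y(p,q_t).$$

It suffices to bound the sum in (9) for every such algorithm.

*Whitening the observations.* Let $\sum_{i<t}c_{ti}Z_{q_i}$ and $\varsigma_t^2>0$ be the GP posterior mean and variance of $Z_{q_t}$ given $Z_{q_1},\dots,Z_{q_{t-1}}$. The coefficients and the variance depend only on $q_1,\dots,q_t$. Define

$$y_t=\frac{o_t-\sum_{i<t}c_{ti}o_i}{\varsigma_t},\qquad\gamma_t=\frac{1-\sum_{i<t}c_{ti}}{\varsigma_t}.$$

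The observations can be recovered one at a time from the $y_t$, without knowing $p$. Hence $q_t$ and $\gamma_t$ are functions of $y_1,\dots,y_{t-1}$.

The relation $K_Z>0$ is an equivalence relation, and $Z$ is independent across its classes. So $c_{ti}\ne0$ implies that $q_i$ and $q_t$ lie in one class, and then $K_Y(p,q_i)=K_Y(p,q_t)$. It follows that

$$y_t=\theta\gamma_tK_Y(p,q_t)+z_t,\tag{10}$$

where the $z_t$ are the standardized innovations of $Z$. These are independent standard Gaussians.

*Bounding the total precision.* Let $\boldsymbol K=[K_Z(q_t,q_{t'})]_{t,t'\le n}$, with Cholesky factorization $\boldsymbol K=\boldsymbol C\boldsymbol C^{\top}$. Then $\boldsymbol\gamma=\boldsymbol C^{-1}\boldsymbol 1$, so $\|\boldsymbol\gamma\|^2=\boldsymbol 1^\top\boldsymbol K^{-1}\boldsymbol 1$.

For $c\le R$, the $c$-cells of $K_Z$ cover $P$, and at most $n$ of them contain a query. By (4) and Cauchy–Schwarz,

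$$\boldsymbol u^\top\boldsymbol K\boldsymbol u\ge\frac Rn(\boldsymbol 1^\top\boldsymbol u)^2\quad\text{for all }\boldsymbol u\in\mathbb R^n.$$

Taking $\boldsymbol u=\boldsymbol K^{-1}\boldsymbol 1$ gives $\|\boldsymbol\gamma\|^2\le n/R$ for every sequence of queries.

*Conclusion.* By (10), Lemma 16 applies with

$$a=K_Y/S,\qquad\omega_t=\gamma_t\sqrt{R/n},\qquad\beta=\theta S\sqrt{n/R}.$$

Choose a power of two $m$ with $\sqrt{nS/R}\le m<2\sqrt{nS/R}$. The sum in (9) is then at most $\exp(70\sqrt{nS/R}+61\theta^2S)$. ∎

**Proof of Theorem 11.** Scale so that $S=1$, and let $K$ be the covariance. Merge any points with $K(p,q)=1$, since their values coincide. For $i\ge1$ put

$$\lambda_i=2^{-i},\qquad K_i=\min\{\lambda_i,(K-1+2\lambda_i)^+\}.$$

Each $K_i$ is hierarchical, and $\sum_iK_i=K$. We can therefore realize $\Xi$ as an almost surely absolutely convergent sum $\sum_iY^i$ of independent fields with covariances $K_i$.

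Fix $i$, and let $Y=Y^i$ and $Z=\sum_{j>i}Y^j$. Treat $\sum_{j<i}Y^j$ as part of the algorithm's randomness. We check the hypotheses of Theorem 10 with $S=R=\lambda_i$.

- The covariance $K_Z=(K-1+\lambda_i)^+$ is hierarchical, and both $K_i$ and $K_Z$ have diagonal $\lambda_i$.
- For $c$ just below $\lambda_i$, the $c$-cells of $K_Z$ are singletons. So $K_Z$ is nonsingular by (4).
- If $K_Z(q,q')>0$, then $K_i(q,q')$ takes the maximal value $\lambda_i$. The hierarchical inequality then gives $K_i(\cdot,q)=K_i(\cdot,q')$.

Hence $\mathbb E\exp(\theta Y^i_{\hat p})\le\exp(62\theta^2\lambda_i+70\sqrt n)$ for all $\theta>0$.

The weights $\pi_i=\sqrt{\lambda_i}/(1+\sqrt2)$ sum to $1$. By convexity,

$$\mathbb Ee^{\theta\Xi_{\hat p}}\le\sum_i\pi_i\,\mathbb E\exp(\theta Y^i_{\hat p}/\pi_i)\le\exp\big(62(1+\sqrt2)^2\theta^2+70\sqrt n\big),$$

and $62(1+\sqrt2)^2<362$. Jensen's inequality and optimization over $\theta$ give $\mathbb E\,\Xi_{\hat p}\le2\sqrt{362\cdot70}\;n^{1/4}\le320\,n^{1/4}$. ∎

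We can now combine the upper and lower bounds.

**Proof of Theorem 13.** *Part 1.* The final posterior mean of $f(\boldsymbol x)$ has the form $\sum_tc_t(\boldsymbol x)z_t$, where the $z_t$ are the standardized innovations of the observations and $\mathbb Ez_t^2\le1$. The sum $\sum_tc_t(\boldsymbol x)^2$ is the prior variance minus the posterior variance, so it is at most $\bar kh$. Cauchy–Schwarz gives the first bound.

For the second bound, write $f(\hat{\boldsymbol x})\le\max g+\Xi_{\hat p}$. The functions $g_v$ and the observation noise are independent of $\Xi$. Treating them as internal randomness turns the BO algorithm into one that reads $\Xi$ at $n$ leaves. Apply (3) to $g$, and Theorem 11 to $\Xi$ with $S=s^2h$.

The third bound is (3).

*Part 2.* Combine part 1 with $V_h(n)\ge0$, Proposition 9(1)–(2), and the monotonicity of $V_h$ in $n$.

*Part 3.* If $s=0$, then $\Phi^\circ=\Phi$. In general $\max f_v=\max g_v+\xi_v$, with independent terms. Evaluating (2) at its minimizer $\theta_*$ gives $\Phi\ge\Phi^\circ+s^2\theta_*/2$. So $\varepsilon_*>0$ exactly when $s>0$.

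By (3), the target value is $((1-\varepsilon)\Phi+o(1))h$.

- If $\varepsilon_*<\varepsilon<1$, then $0<(1-\varepsilon)\Phi<\Phi^\circ$. The first bound of part 1 and Proposition 9(1) give $n_\varepsilon(h)=\Theta(h)$.
- If $0<\varepsilon<\varepsilon_*$, then $\Phi^\circ<(1-\varepsilon)\Phi<\Phi$. The second bound of part 1 and Proposition 9(2) give $n_\varepsilon(h)=\Theta(h^2)$.

*Part 4.* Combine the second bound of part 1 with Proposition 9(3). ∎

**Proof of Proposition 14.** For the upper bound, use the rollout rule with $r=L$, and send each rollout into the tree attached to the last vertex of its segment. Then (5) holds with $L$ in place of $h$. The proof of Proposition 9(2) applies unchanged and costs $O(hL)$ evaluations.

For the lower bound, write $f=g+Y+Z$, where $Y$ collects the offsets in $\mathcal T$ and $Z$ those in the attached trees. Each leaf has its own offset, so $K_Z$ is nonsingular. Leaves with $K_Z(q,q')>0$ lie in the same attached tree, so they share their path in $\mathcal T$. Theorem 10 applies with $S=s^2h$ and $R=s^2L$, and Jensen's inequality gives

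$$\mathbb EY_{\hat p}\le132\,s\sqrt h\,(nh/L)^{1/4}.$$

The enlarged tree has $e^{O(h)}$ leaves, so $\mathbb E\max Z=O(\sqrt{hL})=o(h)$. Summing over the leaves at each depth gives, for every $\theta>0$,

$$\mathbb Ee^{\theta\max g}\le(h+1)\big(b\,\mathbb Ee^{\theta\max g_v}\big)^{h+L}.$$

Hence $\mathbb E\max g\le\Phi^\circ h+o(h)$. Reaching $\zeta h$ therefore requires $\mathbb EY_{\hat p}\ge(\zeta-\Phi^\circ-o(1))h$, which forces $n=\Omega(hL)$. ∎
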